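\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SK}{S_{\operatorname{KKT}}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Well-Posedness in Parametric Composite Optimization without Second-Order Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies when the Aubin property of a Karush-Kuhn-Tucker (KKT) system at a local minimizer forces strong regularity. The implication is known for parabolically regular, cone reducible, and definable data. We prove it under either of two much weaker assumptions. The first allows the convex outer function to be nowhere near twice epi-differentiable at the solution. It covers the classes just named, all separable sums of convex functions of two variables, all products of closed convex cones of dimension at most four, and a dense $G_\delta$ set of convex functions. The second puts no restriction on the convex outer function and asks that the Lagrangian have at most two directions of negative curvature. The smooth data may be of class $\mathcal C^{1,1}$. Under either assumption we also characterize the Aubin property at every KKT point, optimal or not, by a determinant test. The main tool is a dimension gap theorem: a metrically regular Lipschitzian gradient mapping in $\R^N$ can change its orientation only across a set of Hausdorff dimension strictly larger than $N-1$.
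\end{abstract}

\section{Introduction}\label{intro}

This paper concerns Lipschitzian stability in problems of {\em composite optimization}
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \varphi(x):=h(x)+g(F(x)).
\end{equation}
Throughout, $g:\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.), and convex. The mappings $h:\R^n\to\R$ and $F:\R^n\to\R^m$ are of class $\mathcal C^{1,1}$, i.e., they have locally Lipschitzian derivatives. The {\em canonically perturbed} problem is
\begin{equation}\label{pert}
\min_{x\in\R^n}\ \widetilde\varphi(x,b)-\la a,x\ra,\qquad \widetilde\varphi(x,b):=h(x)+g(F(x)+b).
\end{equation}
With the {\em Lagrangian} $L(x,u):=h(x)+\la u,F(x)\ra$, its {\em KKT system} reads
\begin{equation}\label{kkt}
\nabla_xL(x,u)=a,\qquad u\in\partial g(F(x)+b).
\end{equation}
We write $\SK(a,b)$ for the set of pairs $(x,u)$ that solve \eqref{kkt}.

Robinson's {\em strong regularity} \cite{Rob} makes $\SK$ locally single-valued and Lipschitz continuous. The {\em Aubin property} asks for Lipschitzian behavior but allows several solutions. Dontchev and Rockafellar \cite{DR96} proved that the two properties agree for nonlinear programs with $\mathcal C^2$ data. The same was shown at local minimizers of second-order cone programs in \cite{CCSZhu} and of semidefinite programs in \cite{CCSZhang}. Ma and Sun \cite{MaSun} used degree theory to treat generalized equations over $\mathcal C^2$-cone reducible sets at arbitrary solutions. They also gave a semialgebraic convex set for which the equivalence fails at a stationary point. For general $g$, therefore, a condition such as local optimality is needed. Drusvyatskiy, Mordukhovich, and Nghia \cite[Conjecture~4.7]{DMN} conjectured, in the setting of subdifferentials, that local optimality suffices.

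Our starting point is the theorem of Mordukhovich, Tang, and Wang \cite[Theorem~5.1]{MTW}. For $\mathcal C^2$ data and at a local minimizer, it characterizes the Aubin property under their assumption (A1), which requires parabolic regularity and parabolic epi-differentiability of $g$ throughout a neighborhood. It yields strong regularity and full stability when $g$ is also $\mathcal C^2$-cone reducible. In \cite[Theorem~5.2]{MTW}, reducibility is traded for a condition (A2) on the generalized Jacobian of the proximal mapping. Later, Gfrerer and Outrata \cite{GO} obtained the equivalence for any convex $g$, provided that a condition necessary for variational sufficiency is assumed at the minimizer. Ouyang and Milzarek \cite{OM} proved the conjecture of \cite{DMN} for definable functions.

The degree arguments in \cite{MTW,OM} need to know that solutions are isolated. This comes from definability in \cite{OM}. In \cite{MTW} it comes from Fusek's theorem \cite{Fus} on directionally differentiable mappings. In both cases the function is twice epi-differentiable everywhere near the solution. Without such regularity one meets, for gradient mappings, the discreteness question for Lipschitz quotients raised in \cite{BJLPS}.

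In this paper we show that second-order regularity can largely be dispensed with. Our main result, Theorem~\ref{main}, states that at a local minimizer {\em the Aubin property, strong regularity, and primal-dual full stability are equivalent} under either of the assumptions (B1) and (B2) of Section~\ref{sec:ass}. For $\mathcal C^2$ data they mean the following.
\begin{itemize}
\item[(B1)] Outside a set of Hausdorff dimension $m-1$, at least one blow-up of $\Prox_g$ at each point separates, up to a linear term, into arbitrary blocks of dimension at most two.
\item[(B2)] The matrix $\nabla^2_{xx}L(\bar x,\bar u)$ has at most two negative eigenvalues, while $g$ is arbitrary.
\end{itemize}
Assumption (B1) follows from (A1) alone, from $\mathcal C^2$-cone reducibility, and from definability. It requires nothing at the reference point itself, and it holds for a generic convex function. Under (B1) or (B2) we also prove, at every KKT point, that the Aubin property amounts to coherent orientation of the limiting Jacobians and bounds the number of nearby solutions. We do not settle the conjecture of \cite{DMN} in full generality.

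The paper is arranged as follows. Section~\ref{sec:tools} collects the definitions and known results that we use. Section~\ref{sec:ass} formulates the assumptions and verifies them for several classes of functions. Section~\ref{sec:orient} proves the dimension gap theorem. Section~\ref{sec:kkt} derives the characterizations for \eqref{kkt}, and Section~\ref{sec:end} describes what is left open.

Our notation follows \cite{RW}. We write $|\cdot|$ for the Euclidean and operator norms, $\B(x,r)$ for closed balls, and $D^*$ for the limiting coderivative. For a Lipschitzian mapping $T$, the set $\partial_BT(x)$ consists of all limits of Jacobians at points tending to $x$, and $\mathcal JT(x)$ is its convex hull. A subset of $\R^k$ is called {\em thin} if its Hausdorff dimension is at most $k-1$. Countable unions of thin sets are thin, and so is the product of a thin set with a Euclidean space.

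\section{Tools of Variational Analysis and Degree Theory}\label{sec:tools}

Fix $(\bar x,\bar u)\in\SK(0,0)$ and put
\[
A:=\nabla F(\bar x),\qquad \bar z:=F(\bar x)+\bar u,\qquad P:=\Prox_g=(I+\partial g)^{-1}.
\]
The Moreau envelope $e_g(z):=g(P(z))+\frac12|z-P(z)|^2$ satisfies $\nabla e_g=I-P$. Every matrix in $\mathcal JP(z)$ is symmetric with spectrum in $[0,1]$. We recall the stability properties under study; the last one was introduced in \cite{BR}.

\begin{definition}
{\bf(i)} $\SK$ has the {\sc Aubin property} at the origin for $(\bar x,\bar u)$ if there are $\kappa>0$ and a neighborhood $\mathcal U$ of $(\bar x,\bar u)$ such that $\SK(v)\cap\mathcal U\subset\SK(v')+\B(0,\kappa|v-v'|)$ for all small $v,v'$.

{\bf(ii)} System \eqref{kkt} is {\sc strongly metrically regular} at $(\bar x,\bar u)$ if $v\mapsto\SK(v)\cap\mathcal U$ is single-valued and Lipschitz continuous near the origin for some neighborhood $\mathcal U$ of $(\bar x,\bar u)$.

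{\bf(iii)} Let $\widehat M_\delta(a,b)$ be the set of $(x,u)\in\SK(a,b)$ such that $|u-\bar u|\le\delta$ and $x$ solves \eqref{pert} over $\B(\bar x,\delta)$. Let $\overline m_\delta(a,b)$ be the optimal value over this ball. The pair $(\bar x,\bar u)$ is {\sc fully stable} if, for each small $\delta>0$, both $\widehat M_\delta$ and $\overline m_\delta$ are single-valued and Lipschitz continuous near the origin, with $\widehat M_\delta(0,0)=\{(\bar x,\bar u)\}$.
\end{definition}

For $\mathcal C^2$ data, property (ii) is equivalent to strong regularity in the sense of \cite{Rob}; see \cite[Section~3F]{DR14}. We shall convert \eqref{kkt} into a Lipschitzian equation, for which the following terms are convenient. From now on $N\ge2$ and $\kappa\ge1$, and $\Omega\subset\R^N$ is open and convex.

\begin{definition}
A mapping $T:\Omega\to\R^N$ is a {\sc $\kappa$-quotient} if it is Lipschitz continuous with constant $\kappa$ and
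\begin{equation}\label{cover}
\B(T(x),r)\subset T(\B(x,\kappa r))\quad\mbox{whenever }\ \B(x,\kappa r)\subset\Omega .
\end{equation}
It is a {\sc gradient $\kappa$-quotient} if in addition $T=\nabla f$ for some function $f$. It is {\sc coherent} if $\det\nabla T$ has the same sign at all points of differentiability.
\end{definition}

We drop $\kappa$ when its value is irrelevant. A locally Lipschitzian mapping $T$ is {\em metrically regular} at $x$, i.e., $T^{-1}$ has the Aubin property at $T(x)$ for $x$, exactly when $T$ is a quotient near $x$. This property survives the addition of a mapping with a small Lipschitz constant \cite[Sections~3E and 3F]{DR14}.

A {\em tangent mapping} of a Lipschitzian $T$ at $x$ is any locally uniform limit of
\[
T_{x,t}(w):=\frac{T(x+tw)-T(x)}{t}
\]
along a sequence $t\downarrow0$. By the Arzel\`a-Ascoli theorem, every such sequence has a convergent subsequence. Since the balls in \eqref{cover} are compact, locally uniform limits of (gradient) $\kappa$-quotients are (gradient) $\kappa$-quotients. In particular, tangent mappings of a $\kappa$-quotient are $\kappa$-quotients on $\R^N$, and
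\begin{equation}\label{inv}
|\nabla T(x)^{-1}|\le\kappa\quad\mbox{at every point $x$ of differentiability}.
\end{equation}
Such a point is isolated in its fiber, and the local degree of $T$ there is $\sgn\det\nabla T(x)$. A mapping is called {\em discrete} if every point is isolated in its fiber.

The next two lemmas list the classical results on which we rely.

\begin{lemma}\label{known}
{\bf(i)} Let $D\subset\R^N$ be open and bounded, and let $T:\overline D\to\R^N$ be Lipschitzian. For almost every $v\notin T(\partial D)$, the fiber $T^{-1}(v)$ consists of finitely many points with nonsingular Jacobians, and $\deg(T,D,v)$ is the sum of $\sgn\det\nabla T$ over these points.

{\bf(ii)} If $T:\Omega\to\R^N$ is Lipschitzian and $\det\nabla T\ge c>0$ a.e., then $T$ is discrete and metrically regular at every point.

{\bf(iii)} If $T:\Omega\to\R^N$ is continuous, open, and discrete, then its local degree has the same sign at all points.

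{\bf(iv)} Every quotient $T:\R^2\to\R^2$ has the form $p\circ\omega$, where $\omega$ is a homeomorphism of the plane and $p$ is a complex polynomial.

{\bf(v)} If a local minimizer of a $\mathcal C^1$ function is an isolated critical point, then the gradient has local degree one there.
\end{lemma}

\begin{lemma}\label{perim}
Let $B\subset\R^N$ be an open ball. Let $E_k\subset B$ be open sets whose boundaries relative to $B$ have uniformly bounded $(N-1)$-dimensional Hausdorff measures. Suppose that their characteristic functions converge in $L^1(B)$ to a function $\chi$ that is not a.e.\ constant. Then there is $x\in B$ such that $\chi(x+t\,\cdot)$ converges in $L^1_{\rm loc}$, as $t\downarrow0$, to the characteristic function of a half-space.
\end{lemma}

In Lemma~\ref{known}, part (i) can be found in \cite[Chapter~5]{FG}. Part (ii) is due to Martio and V\"ais\"al\"a \cite{MV} and rests on Reshetnyak's theorem. Part (iii) is the Chernavskii-V\"ais\"al\"a theorem \cite{Vai}, part (iv) is from \cite{JLPS}, and part (v) is from \cite{Ama}. Lemma~\ref{perim} combines the lower semicontinuity of the perimeter with De Giorgi's blow-up theorem; see \cite[Proposition~3.62 and Theorem~3.59]{AFP}.

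Lipschitzian mappings send null sets to null sets. Hence Lemma~\ref{known}(i), applied to small balls, shows that a sign taken by the Jacobian determinant of a quotient at one point is taken on a set of positive measure. Coherence of a quotient can therefore be tested almost everywhere.

\section{Rough Points and Second-Order Assumptions}\label{sec:ass}

In this section we formulate our assumptions and show how wide their range is.

\begin{definition}
A mapping $T:\R^k\to\R^k$ {\sc splits} if
\[
T(w_1+\dots+w_s)=S(w_1+\dots+w_s)+T_1(w_1)+\dots+T_s(w_s),\qquad w_j\in W_j,
\]
for a linear $S$, an orthogonal decomposition $\R^k=W_1\oplus\dots\oplus W_s$ with $\dim W_j\le2$, and some mappings $T_j:W_j\to W_j$. A point $z\in\R^m$ is {\sc rough} for $g$ if no tangent mapping of $P$ at $z$ splits.
\end{definition}

By Rademacher's theorem, the rough points of any convex function form a Lebesgue null set. We use the following two alternative assumptions.\medskip

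{\bf(B1)} The rough points of $g$ in some neighborhood of $\bar z$ form a thin set. Moreover, $\nabla h$ and $\nabla F$ are directionally differentiable near $\bar x$ outside a thin set.\smallskip

{\bf(B2)} There is a symmetric matrix $Q$ of rank at most two such that, for each $\varepsilon>0$, the function $L(x,\bar u)+\frac12\la Qx,x\ra+\varepsilon|x|^2$ is convex near $\bar x$.\medskip

For $\mathcal C^2$ data, the second part of (B1) is automatic, and (B2) says that $\nabla^2_{xx}L(\bar x,\bar u)$ has at most two negative eigenvalues. If $n\le2$, then (B2) always holds. To verify (B1) we need the following fact, which has a standard proof.

\begin{lemma}\label{dirdiff}
The points at which a Lipschitzian mapping $T$ between Euclidean spaces is directionally differentiable but not differentiable form a thin set.
\end{lemma}
\begin{proof}
Assume that the Lipschitz constant is one. At such a point $z$ the directional derivative is continuous and not linear, hence not additive. Thus there are rational vectors $p\ne0$, $q$, $c$ and rational numbers $\varepsilon,\delta>0$ such that, for $0<t\le\delta$,
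\[
|T(z+tq)-T(z)-tc|\le\varepsilon t,\qquad |T(z+tp+tq)-T(z+tp)-tc|\ge4\varepsilon t .
\]
Suppose that $z$ and $z'$ have the same rational data and that $|z'-z-tp|\le\varepsilon t$ for some $t\in(0,\delta]$. The first inequality at $z'$ then bounds the left-hand side of the second one at $z$ by $3\varepsilon t$, which is impossible. So short chords between points with the same data avoid a double cone around $p$. These points lie locally on a Lipschitzian graph over $p^\perp$, and there are only countably many choices of data.
\end{proof}

\begin{proposition}\label{classes}
Let $g(y^1,\dots,y^k)=g_1(y^1)+\dots+g_k(y^k)$ with $k\ge1$, where each $g_i$, or its conjugate, is a proper l.s.c.\ convex function of one of the following types:

{\bf(a)} its proximal mapping is directionally differentiable outside a thin set, or has a Jacobian of bounded variation, near the corresponding component of $\bar z$;

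{\bf(b)} it is a function of at most two variables;

{\bf(c)} it is the indicator function of a closed convex set in $\R^3$ or of a closed convex cone in $\R^4$;

{\bf(d)} it is $y\mapsto\theta(|y|)$, or the trace function $Y\mapsto\sum_j\theta(\lambda_j(Y))$ on symmetric matrices, where $\theta$ is any proper l.s.c.\ convex function on $\R$, even in the first case.

\noindent Then the rough points of $g$ near $\bar z$ form a thin set.
\end{proposition}
\begin{proof}
We show that {\em all} tangent mappings split outside a thin set. This property passes to separable sums, and it passes to conjugates because $\Prox_{g^*}=I-P$. So let $g$ itself be of one of the listed types.

In case (a), $P$ is differentiable outside a thin set. Under the first alternative this is Lemma~\ref{dirdiff}. Under the second, $\nabla P$ has Lebesgue points outside a thin set \cite[Theorem~3.78]{AFP}, and a Lipschitzian mapping is differentiable at the Lebesgue points of its Jacobian. Case (b) is immediate.

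In case (c), $P$ is the projection onto a convex set $C$. It is the identity in the interior of $C$, and the boundary of $C$ is thin. Let $T$ be a tangent mapping at $z\notin C$, and put $u:=z-P(z)\neq0$. The identity $P(z'+s(z'-P(z')))=P(z')$, valid for $s>-1$, shows that $T$ is constant along $u$. Since $\nabla T$ is symmetric and $T(0)=0$, the values of $T$ lie in $u^\perp$. Thus $T$ splits if $m=3$. Now let $C\subset\R^4$ be a cone. We may also assume that $z$ is outside the polar cone, in whose interior $P$ vanishes. Then $y:=P(z)$ is nonzero and orthogonal to $u$. The identity $P(z'+sP(z'))=(1+s)P(z')$ gives $T(w+sy)=T(w)+sy$. After subtracting the orthogonal projection onto $\R y$, we get a gradient mapping that is constant along $y$ and $u$. Its values lie in the plane $\{y,u\}^\perp$, so $T$ splits.

In case (d), discard the origin or the matrices with a repeated eigenvalue, which form a thin set. Elsewhere $P(z)=\sum_jp(\lambda_j(z))\nabla\lambda_j(z)$, where $p:=\Prox_\theta$ and the functions $\lambda_j$ are smooth with orthonormal gradients. In the radial case the only such function is $\lambda_1(z)=|z|$. Each tangent mapping at $z$ is then a linear mapping plus $\sum_j\tau_j(\la\nabla\lambda_j(z),w\ra)\nabla\lambda_j(z)$, where $\tau_j$ is a tangent mapping of $p$ at $\lambda_j(z)$. Hence it splits.
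\end{proof}

The mapping $P$ is directionally differentiable at $y+u$ whenever $g$ is twice epi-differentiable at $y$ for $u\in\partial g(y)$; see \cite[Theorem~13.40 and Exercise~13.45]{RW}. By \cite[Theorem~3.8]{MoS}, type (a) therefore contains every convex function satisfying (A1) of \cite{MTW}, and in particular every $\mathcal C^2$-cone reducible one. It also contains all definable convex functions \cite{OM}. The other types go beyond these classes. For instance, take $\theta'(t)=t(2+\sin\ln|t|)$ in (d). The resulting functions are convex and are not twice epi-differentiable at the origin.

We end the section by showing that the requirement on $g$ in (B1) is generic.

\begin{proposition}\label{generic}
In the space of proper l.s.c.\ convex functions on $\R^m$ with the topology of epi-convergence, the functions without rough points contain a dense $G_\delta$ set.
\end{proposition}
\begin{proof}
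Let $\mathcal O_k$ consist of those $g$ for which some $t\in(0,1/k)$ satisfies
\[
\sup_{|z|\le k}\ \inf_{S\in\R^{m\times m}}\ \sup_{|w|\le k}|P_{z,t}(w)-Sw|<1/k .
\]
Epi-convergence implies locally uniform convergence of the proximal mappings \cite[Theorems~12.32 and 12.35]{RW}, so $\mathcal O_k$ is open. It contains every finite convex $\mathcal C^2$ function, for which $P$ is of class $\mathcal C^1$. These functions are dense, as one sees by mollifying Moreau envelopes. If $g\in\bigcap_k\mathcal O_k$, then $P$ has a linear tangent mapping at every point.
\end{proof}

\section{Coherent Orientation of Gradient Mappings}\label{sec:orient}

This section contains the analytic core of the paper. For a quotient $T$, let $\chi_T$ be the characteristic function of the set where $\nabla T$ exists and has a positive determinant. Thus $T$ is coherent if and only if $\chi_T$ is a.e.\ constant.

The gradient structure enters only through the first lemma. It says that two solutions of the same equation can be driven apart at a linear rate, however close they are initially.

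\begin{lemma}\label{separate}
Let $T=\nabla f$ be a gradient $\kappa$-quotient on $\Omega$. Let $T(x)=T(y)$ with $x\ne y$, and let $\B(x,\kappa r)\cup\B(y,\kappa r)\subset\Omega$. Then there are $x'\in\B(x,\kappa r)$ and $y'\in\B(y,\kappa r)$ with
\[
T(x')=T(y')\quad\mbox{and}\quad|x'-y'|\ge r/(2\kappa).
\]
\end{lemma}
\begin{proof}
Put $G(p,q):=f(p)-f(q)-\la T(q),p-q\ra$, so that $|G(p,q)|\le\frac\kappa2|p-q|^2$. Since $G(y,x)=-G(x,y)$, we may assume that $G(x,y)\ge0$. By compactness, there is a largest $s\in[0,r]$ for which some $p\in\B(x,\kappa s)$ and $q\in\B(y,\kappa s)$ satisfy
\[
T(p)=T(q),\qquad G(p,q)\ge s^2/(8\kappa).
\]
For such a pair we have $|p-q|\ge s/(2\kappa)$, so it suffices to prove that $s=r$.

Suppose that $s<r$. Note that $|p-q|>s/(4\kappa)$; for $s=0$ this holds because $x\ne y$. Given $t\in(0,r-s]$, use \eqref{cover} to find $p'\in\B(p,\kappa t)$ and $q'\in\B(q,\kappa t)$ with
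\[
T(p')=T(q')=T(q)+t\,\frac{q-p}{|q-p|}.
\]
A direct calculation gives
\[
G(p',q')=G(p,q)+t|p-q|-G(p,p')+G(q,q')\ge\frac{s^2}{8\kappa}+t|p-q|-\kappa^3t^2 .
\]
For small $t$ the right-hand side exceeds $(s+t)^2/(8\kappa)$, contrary to the maximality of $s$.
\end{proof}

Uniform convergence of Lipschitzian mappings gives only weak convergence of their Jacobians. For gradient quotients, the orientation nevertheless converges pointwise.

\begin{lemma}\label{signs}
If gradient $\kappa$-quotients $T_k$ on $\Omega$ converge locally uniformly to $T$, then $\chi_{T_k}\to\chi_T$ a.e.
\end{lemma}
\begin{proof}
Let $T$ and all the $T_k$ be differentiable at $x_0$, and put $S:=\nabla T(x_0)$. Choose a small $r>0$ with $\B(x_0,2\kappa r)\subset\Omega$ so that, for all large $k$,
\begin{equation}\label{close}
|T_k(x)-T_k(x_0)-S(x-x_0)|<r/(4\kappa^2)\quad\mbox{on }\ \B(x_0,2\kappa r).
\end{equation}
Then $T_k$ is injective on $\B(x_0,\kappa r)$. Otherwise Lemma~\ref{separate} and \eqref{inv} would give $x',y'\in\B(x_0,2\kappa r)$ with $T_k(x')=T_k(y')$ and $|S(x'-y')|\ge r/(2\kappa^2)$, contradicting \eqref{close}. Hence the degree of $T_k$ on this ball at the value $T_k(x_0)$ is $\sgn\det\nabla T_k(x_0)$. On the boundary of the ball we have $|S(x-x_0)|\ge r$. By \eqref{close} and homotopy invariance, the same degree equals $\sgn\det S$.
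\end{proof}

Next we exclude a change of orientation across a hyperplane.

\begin{lemma}\label{flat}
There is no gradient $\kappa$-quotient $T$ on $\R^N$ such that $\chi_T$ is a.e.\ the characteristic function of a half-space.
\end{lemma}
\begin{proof}
Suppose that $T$ is such a mapping. We may assume that $\sgn\det\nabla T(x)=\sigma(x):=\sgn x_N$ a.e. The restriction of $T$ to $\Pi:=\{x_N=0\}$ is differentiable at some point of $\Pi$. Replace $T$ by a tangent mapping at that point. By Lemma~\ref{signs} the sign of the determinant is unchanged, and now $T$ is linear on $\Pi$. So $T(\Pi)$ lies in a hyperplane $\Pi'$. Let $O$ be either of the open half-spaces bounded by $\Pi'$.

For a positive integer $R$, define
\[
\phi(x):=e^{-|x|/R},\qquad \mu_R(v):=\sum_{x\in T^{-1}(v)}\phi(x).
\]
The area formula gives $\int\mu_R=\int\phi\,|\det\nabla T|\le C_1R^N$, where $C_1$ depends only on $N$ and $\kappa$. Take $\eta\in\mathcal C_c^\infty(O;\R^N)$ and consider the bounded vector field
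\[
V:=(\det\nabla T)\,(\nabla T)^{-1}(\eta\circ T).
\]
The Piola identity, which extends to Lipschitzian mappings by mollification, says that $\dv V=(\det\nabla T)\,(\dv\eta)\circ T$ in the sense of distributions. Since $\operatorname{dist}(T(x),\Pi')\le\kappa|x_N|$, the field $V$ vanishes on a slab around $\Pi$. We may therefore integrate by parts against $\sigma\phi$. Together with the area formula and \eqref{inv}, this yields
\[
\Big|\int\mu_R\dv\eta\Big|=\Big|\int\sigma\phi\dv V\Big|=\Big|\int\sigma\la\nabla\phi,V\ra\Big|\le\frac\kappa R\int\phi\,|\eta\circ T|\,|\det\nabla T|=\frac\kappa R\int\mu_R|\eta| .
\]
Hence $\mu_R\in W^{1,1}(O)$ and $|\nabla\mu_R|\le\kappa\mu_R/R$. For every $\varepsilon>0$, the function $\ln(\mu_R+\varepsilon)$ thus agrees a.e.\ on $O$ with a $(\kappa/R)$-Lipschitzian function. Consequently $\mu_R(v)\le e^\kappa\mu_R(v')$ for almost all $v,v'\in O$ with $|v-v'|\le R$. Average over $v'\in O\cap\B(v,R)$, a set that fills at least half of the ball. We get $\mu_R\le C_2$ a.e.\ in $\R^N$, with $C_2$ independent of $R$.

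Letting $R\to\infty$ shows that almost every fiber of $T$ has at most $C_2$ points. As $T$ is open, the same bound holds for every fiber. So $T$ is open and discrete, and Lemma~\ref{known}(iii) contradicts the presence of both signs.
\end{proof}

Call a ball {\em balanced} for $T$ if the mean value of $\chi_T$ over it equals $1/2$. The next lemma shows that balanced balls multiply faster than they would along a hypersurface.

\begin{lemma}\label{count}
There is $\lambda=\lambda(N,\kappa)\in(0,1/2)$ with the following property. Let $T$ be a gradient $\kappa$-quotient on the interior of $\B(x,2r)$, and let $\B(x,r)$ be balanced. Then $\B(x,r)$ contains at least $2\lambda^{1-N}$ points, at mutual distances at least $5\lambda r$, that are centers of balanced balls of radius $\lambda r$.
\end{lemma}
\begin{proof}
By scaling we may take $x=0$, $r=1$, and $T(0)=0$. Let $B$ be the open unit ball. Suppose that the assertion fails for mappings $T_k$ and numbers $\lambda_k\downarrow0$. Along a subsequence, $T_k$ converges to a gradient $\kappa$-quotient $T$. By Lemma~\ref{signs}, we have $\chi_{T_k}\to\chi_T$ in $L^1(2B)$, and so $B$ is balanced for $T$.

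For $y\in B$, let $m_k(y)$ be the mean value of $\chi_{T_k}$ over $\B(y,\lambda_k)$. The functions $m_k$ are continuous and converge to $\chi_T$ in $L^1(B)$. A maximal $5\lambda_k$-separated subset of $\{m_k=1/2\}$ has fewer than $2\lambda_k^{1-N}$ points. Let $U_k$ be the union of the open balls of radius $5\lambda_k$ around these points. It covers $\{m_k=1/2\}$, and its volume tends to zero. Put
\[
E_k:=\{m_k>1/2\}\cup(U_k\cap B).
\]
The boundary of $E_k$ relative to $B$ lies on the spheres of these balls, whose total area is bounded independently of $k$. Outside $U_k$, the characteristic function of $E_k$ differs from $\chi_T$ by at most $2|m_k-\chi_T|$. It therefore converges to $\chi_T$ in $L^1(B)$.

Lemma~\ref{perim} provides a point at which the blow-ups of $\chi_T$ converge to the characteristic function of a half-space. By Lemma~\ref{signs}, any tangent mapping of $T$ at that point contradicts Lemma~\ref{flat}.
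\end{proof}

We can now prove the {\em dimension gap} theorem.

\begin{theorem}\label{gap}
There is $\gamma=\gamma(N,\kappa)>0$ with the following property. If a gradient $\kappa$-quotient $T$ on $\Omega$ is not coherent, then $\Omega$ contains a compact set $K$ of Hausdorff dimension at least $N-1+\gamma$ such that no tangent mapping of $T$ at any point of $K$ is coherent.

In particular, $T$ is coherent as soon as it has one coherent tangent mapping at each point outside a thin set.
\end{theorem}
\begin{proof}
Take density points of $\{\chi_T=1\}$ and of $\{\chi_T=0\}$, and slide a small ball along the segment joining them. This gives a balanced ball $\B(x_0,r)$ with $\B(x_0,2r)\subset\Omega$. Put $\ell:=\lceil2\lambda^{1-N}\rceil$. Applying Lemma~\ref{count} repeatedly, we get at stage $j$ a family of $\ell^j$ balanced balls of radius $\lambda^jr$. The concentric balls of twice this radius are pairwise disjoint, and each of them contains $\ell$ doubled balls of stage $j+1$. Let $K$ be the set of points that lie in a doubled ball at every stage.

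Consider the probability measure on $K$ that gives mass $\ell^{-j}$ to each doubled ball of stage $j$. A set of diameter at most $\lambda^jr$ meets at most $C(N)$ of these balls. By the mass distribution principle, the Hausdorff dimension of $K$ is at least
\[
\frac{\ln\ell}{\ln(1/\lambda)}\ge N-1+\gamma,\qquad\gamma:=\frac{\ln2}{\ln(1/\lambda)} .
\]
Let $x\in K$ and $3\lambda^jr\le t<3\lambda^{j-1}r$ with $j$ large. Then $\B(x,t)$ contains a balanced ball of stage $j$. Hence each sign of $\det\nabla T$ occupies at least the fraction $\frac12(\lambda/3)^N$ of $\B(x,t)$. By Lemma~\ref{signs}, the same holds on the unit ball for every tangent mapping at $x$.
\end{proof}

Passing from the absence of flat blow-ups to a gain in dimension is a familiar scheme; compare David \cite{Dav}. Points at which a set and its complement both have positive lower density are central in Lahti \cite{Lah}. What makes the scheme available here is Lemmas~\ref{separate}--\ref{flat}. Guerra and Tione \cite{GT} proved that a $\mathcal C^{1,1}$ function whose Hessian determinant is uniformly positive has a locally constant Morse index. In their theorem the sign is an assumption, whereas here it is the conclusion.

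It remains to supply coherent tangent mappings. This step does not use the gradient structure.

\begin{lemma}\label{split}
A $\kappa$-quotient $T$ on $\R^N$ is coherent in each of the following cases:

{\bf(i)} $T$ is the sum of an affine mapping and a mapping with values in a two-dimensional subspace.

{\bf(ii)} $T$ splits.
\end{lemma}
\begin{proof}
(i) In suitable coordinates of the image space, the last $N-2$ components of $T$ are affine. Since $T$ is surjective, they can be taken as coordinates in the source space. Thus $T(y,\eta)=(T^\eta(y),\eta)$ with $y\in\R^2$, and each $T^\eta$ is a quotient of the plane. By Lemma~\ref{known}(iv), $T^\eta$ is proper, and the sign of its Jacobian determinant at any point of differentiability is the sign of its global degree. This degree does not depend on $\eta$, because $T^\eta-T^{\eta'}$ is bounded. Hence $T$ is coherent.

(ii) The mapping $T$ is differentiable at $z$ exactly when every block $T_j$ is differentiable at $z_j$. It therefore suffices to compare two points of differentiability $z,z'$ that differ in one block only, say the first. Define $\widetilde T$ by replacing each $T_j$, $j\ge2$, with its affine approximation at $z_j$. Then $\widetilde T$ has the form required in (i), and it has the same Jacobians as $T$ at $z$ and $z'$. We need only check that $\widetilde T$ is a quotient.

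Take any $y$ and any unit vector $\nu$. Applying \eqref{cover} to $T$ at $y_1+z_2+\dots+z_s$ gives increments $d_t$ such that
\begin{equation}\label{step}
|d_t|\le\kappa t,\qquad\widetilde T(y+d_t)=\widetilde T(y)+t\nu+o(t)\quad\mbox{as }t\downarrow0 .
\end{equation}
Given $y^0$ and $v$, let $y$ minimize $|\widetilde T(y)-v|+|y-y^0|/(2\kappa)$. If $\widetilde T(y)\ne v$, then \eqref{step} with $\nu$ pointing from $\widetilde T(y)$ to $v$ lowers this function by at least $t/2-o(t)$. Hence $\widetilde T(y)=v$, and comparison with $y^0$ gives $|y-y^0|\le2\kappa|v-\widetilde T(y^0)|$.
\end{proof}

\section{Characterizations of Well-Posedness for KKT Systems}\label{sec:kkt}

We now apply these results to \eqref{kkt}, with $N=n+m$. Define the {\em normal mapping}
\[
\Psi(x,z):=\big(\nabla_xL(x,z-P(z)),\ P(z)-F(x)\big),\qquad\bar\xi:=(\bar x,\bar z).
\]
The locally bi-Lipschitzian transformation $(a,b,x,u)\mapsto(a,b,x,F(x)+b+u)$ fixes the parameters and carries the graph of $\SK$ onto that of $\Psi^{-1}$. Thus $\SK$ has the Aubin property if and only if $\Psi$ is a quotient near $\bar\xi$. Likewise, \eqref{kkt} is strongly metrically regular if and only if $\Psi$ has a Lipschitzian local inverse around $\bar\xi$.

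We begin with a lemma on convexified problems.

\begin{lemma}\label{convexified}
Let $\Psi$ be a quotient near $\bar\xi$. Let $Q$ be a symmetric matrix such that $L(x,\bar u)+\frac12\la Qx,x\ra$ is strongly convex near $\bar x$. Then
\[
\Psi_Q(x,z):=\Psi(x,z)+(Q(x-\bar x),0)
\]
is a bi-Lipschitzian homeomorphism between neighborhoods of $\bar\xi$ and of the origin.
\end{lemma}
\begin{proof}
The strong convexity persists, uniformly, for multipliers near $\bar u$. Hence each element of $\mathcal J\Psi_Q(\bar\xi)$ has the form
\[
\begin{bmatrix}G&A^T(I-V)\\-A&V\end{bmatrix}\quad\mbox{with $G$ positive definite and }V\in\mathcal JP(\bar z).
\]
If $(d,p)$ is in its kernel, then $\la Gd,d\ra+\la(I-V)p,Vp\ra=0$. This gives $d=0$, and then $Vp=0$ and $A^Tp=0$. Since $V$ is a convex combination of positive semidefinite matrices from $\partial_BP(\bar z)$, one of them, say $U$, satisfies $Up=0$. Take $z_k\to\bar z$ with $\nabla P(z_k)\to U$, and take points $x_k\to\bar x$ at which $\nabla h$ and $\nabla F$ are differentiable. Then $\nabla\Psi(x_k,z_k)(0,p)\to0$, and \eqref{inv} forces $p=0$. Clarke's inverse function theorem \cite{Cla} completes the proof.
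\end{proof}

Our first characterization does not require $\bar x$ to be a minimizer.

\begin{theorem}\label{orient}
Let $(\bar x,\bar u)\in\SK(0,0)$, and let {\rm(B1)} or {\rm(B2)} hold. The following are equivalent:

{\bf(i)} $\SK$ has the Aubin property at the origin for $(\bar x,\bar u)$.

{\bf(ii)} The determinants of all matrices in $\partial_B\Psi(\bar\xi)$ are nonzero and have the same sign.

\noindent In this case $\bar\xi$ is an isolated zero of $\Psi$. If $\iota$ is its local degree, then for all small $(a,b)$ system \eqref{kkt} has at most $|\iota|$ solutions in a fixed neighborhood of $(\bar x,\bar u)$.
\end{theorem}
\begin{proof}
Assume (ii). Near $\bar\xi$, the determinant of $\nabla\Psi$ has one sign and is bounded away from zero. By Lemma~\ref{known}(ii), applied after a reflection if necessary, $\Psi$ is a discrete quotient near $\bar\xi$. This gives (i). Take a small ball around $\bar\xi$ that contains no other zero. By Lemma~\ref{known}(i), almost every small value has exactly $|\iota|$ preimages in this ball. Since $\Psi$ is open, no small value has more.

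Now assume (i). By \eqref{inv}, it suffices to prove that $\Psi$ is coherent near $\bar\xi$. Introduce the $\mathcal C^{1,1}$ function
\[
f(x,z):=h(x)+e_g(z)-\tfrac12|z-F(x)|^2,\qquad\nabla f(x,z)=\big(\nabla_xL(x,z-F(x)),\ F(x)-P(z)\big).
\]
Then we have
\begin{equation}\label{decomp}
\Psi(x,z)=\begin{bmatrix}I&A^T\\0&-I\end{bmatrix}\nabla f(x,z)+\big((\nabla F(x)-A)^T(F(x)-P(z)),\,0\big).
\end{equation}
The last term is a product of Lipschitzian factors that vanish at $\bar\xi$. Its Lipschitz constant is therefore arbitrarily small on small neighborhoods of $\bar\xi$. It follows that $\nabla f$ is a gradient quotient on a small open ball $\Omega$ around $\bar\xi$. By \eqref{inv}, after shrinking $\Omega$, the signs of the Jacobian determinants of $\Psi$ and $\nabla f$ differ a.e.\ by the constant factor $(-1)^m$. The same is true for their tangent mappings taken at a point of $\Omega$ along a common sequence. By Theorem~\ref{gap}, it remains to find a coherent tangent mapping of $\nabla f$, or of $\Psi$, at each point near $\bar\xi$ outside a thin set.

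Suppose that (B1) holds. By Lemma~\ref{dirdiff}, for all $(x,z)$ near $\bar\xi$ outside a thin set, $\nabla h$ and $\nabla F$ are differentiable at $x$ and $z$ is not rough. Let $P^\infty$ be a tangent mapping of $P$ at $z$ that splits. Along the same sequence, $\nabla f$ has a tangent mapping at $(x,z)$ equal to a linear mapping plus $(d,p)\mapsto(0,-P^\infty(p))$. It splits, and so it is coherent by Lemma~\ref{split}(ii).

Suppose that (B2) holds. Adding $\varepsilon|x-\bar x|^2$ to $h$, with $\varepsilon>0$ small, changes neither the quotient property of $\Psi$ nor the signs of $\det\nabla\Psi$ near $\bar\xi$. We may thus assume from the outset that Lemma~\ref{convexified} applies with a matrix $Q$ of rank at most two. At any point near $\bar\xi$, take tangent mappings $T$ of $\Psi$ and $T_Q$ of $\Psi_Q$ along a common sequence. The mapping $T_Q$ is bi-Lipschitzian, so it is a homeomorphism of $\R^N$ by invariance of domain. Hence $T\circ T_Q^{-1}$ is a quotient on $\R^N$. It differs from the identity by a mapping with values in $(\operatorname{rge}Q)\times\{0\}$, and so it is coherent by Lemma~\ref{split}(i). The homeomorphism $T_Q$ is coherent by Lemma~\ref{known}(iii). The chain rule, which is valid a.e., now shows that $T$ is coherent.
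\end{proof}

We are ready for the main result. Its new content is the implication (i)$\Rightarrow$(ii). Once Theorem~\ref{orient} is available, this implication follows from a degree computation of the kind used in \cite{MaSun,MTW}. For $\mathcal C^2$ data, the relations among (ii)--(v) are close to results of \cite{BR,GO,MTW}; we include proofs to keep the paper self-contained.

\begin{theorem}\label{main}
Let $(\bar x,\bar u)\in\SK(0,0)$, where $\bar x$ is a local minimizer of \eqref{prob}. Let {\rm(B1)} or {\rm(B2)} hold. The following are equivalent:

{\bf(i)} $\SK$ has the Aubin property at the origin for $(\bar x,\bar u)$.

{\bf(ii)} System \eqref{kkt} is strongly metrically regular at $(\bar x,\bar u)$.

{\bf(iii)} The pair $(\bar x,\bar u)$ is fully stable.

\noindent If $h$ and $F$ are of class $\mathcal C^2$ and $H:=\nabla^2_{xx}L(\bar x,\bar u)$, these are also equivalent to:

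{\bf(iv)} System \eqref{kkt} is strongly regular at $(\bar x,\bar u)$ in the sense of Robinson.

{\bf(v)} The second-order qualification condition {\rm(SOQC)}
\[
\ker A^T\cap D^*(\partial g)(F(\bar x),\bar u)(0)=\{0\}
\]
holds, and there is $c>0$ such that
\begin{equation}\label{second}
\la Hd,d\ra+\la\zeta,Ad\ra\ge c|d|^2\quad\mbox{for all }d\in\R^n,\ \zeta\in D^*(\partial g)(F(\bar x),\bar u)(Ad).
\end{equation}
\end{theorem}
\begin{proof}
Clearly (ii)$\Rightarrow$(i). We start with a construction that is available under (i). Choose $r>0$ so that $L(\cdot,u)+\frac r2|\cdot|^2$ is strongly convex on $\B(\bar x,1)$ for all $u\in\B(\bar u,1)$. By Lemma~\ref{convexified} with $Q=rI$, the mapping
\[
\Theta(x,z):=(x+a/r,\,b),\quad\mbox{where }(a,b):=\Psi(x,z),
\]
is a bi-Lipschitzian homeomorphism between neighborhoods of $\bar\xi$ and $(\bar x,0)$. Denote by $X(w,b)$ the first component of $\Theta^{-1}(w,b)$, and put $\alpha(w,b):=r(w-X(w,b))$. Then
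\begin{equation}\label{chart}
\Psi\circ\Theta^{-1}(w,b)=(\alpha(w,b),b).
\end{equation}
If $(x,u)\in\SK(a,b)$ is near $(\bar x,\bar u)$ and $x'\in\B(\bar x,1)$, the convexity of $g$ and the choice of $r$ give
\[
\widetilde\varphi(x',b)-\widetilde\varphi(x,b)\ge L(x',u)-L(x,u)\ge\la a,x'-x\ra-\tfrac r2|x'-x|^2 .
\]
Therefore, for $(w,b)$ near $(\bar x,0)$, the point $X(w,b)$ attains the minimum in
\[
\psi(w,b):=\min_{x'\in\B(\bar x,1)}\big\{\widetilde\varphi(x',b)+\tfrac r2|x'-w|^2\big\}.
\]
It follows that $\psi(w',b)-\psi(w,b)\le\la\alpha(w,b),w'-w\ra+\frac r2|w'-w|^2$. Exchanging $w$ and $w'$ shows that $\psi(\cdot,b)$ is of class $\mathcal C^1$ with gradient $\alpha(\cdot,b)$. Moreover, $\bar x$ is a local minimizer of $\psi(\cdot,0)$, since for $w$ near $\bar x$ we have
\[
\psi(w,0)\ge\varphi(X(w,0))\ge\varphi(\bar x)=\psi(\bar x,0).
\]

(i)$\Rightarrow$(ii). By Theorem~\ref{orient} and \eqref{chart}, $\bar x$ is an isolated critical point of $\psi(\cdot,0)$. By Lemma~\ref{known}(v), $\alpha(\cdot,0)$ has local degree one there. The homotopy $(\alpha(w,tb),b)$, $0\le t\le1$, shows that \eqref{chart} also has local degree one. Since $\Theta$ is a homeomorphism, $|\iota|=1$. Theorem~\ref{orient} now gives local uniqueness of solutions, and together with (i) this is (ii).

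(ii)$\Rightarrow$(iii). Let $\delta>0$ be so small that $\bar x$ minimizes $\psi(\cdot,0)$ on $\B(\bar x,3\delta)$ and that $\alpha(\cdot,b)$ is injective there for small $b$. Then $\bar x$ is the only minimizer on $\B(\bar x,2\delta)$. The function $\psi(w,b)-\psi(\bar x,b)$ is continuous because $\alpha$ is. Hence, for small $(a,b)$, every minimizer of $\psi(\cdot,b)-\la a,\cdot\ra$ over $\B(\bar x,2\delta)$ is an interior point. By injectivity it equals $x+a/r$, where $(x,u)$ is the local solution of \eqref{kkt}. For $x'\in\B(\bar x,\delta)$ and $w':=x'+a/r$, the definition of $\psi$ gives
\[
\widetilde\varphi(x',b)-\la a,x'\ra\ge\psi(w',b)-\la a,w'\ra+|a|^2/(2r),
\]
with equality at $x'=x$. So $x$ is the unique solution of \eqref{pert} over $\B(\bar x,\delta)$, and $\widehat M_\delta(a,b)=\{(x,u)\}$. The optimal value is Lipschitz continuous because $g(F(x)+b)=e_g(F(x)+b+u)-\frac12|u|^2$.

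(iii)$\Rightarrow$(ii). The mapping $\widehat M_\delta$ yields a Lipschitzian right inverse of $\Psi$ that sends the origin to $\bar\xi$. A right inverse is injective, so its image is a neighborhood of $\bar\xi$ by invariance of domain. It is thus a local inverse.

Now let the data be of class $\mathcal C^2$. The equivalence (ii)$\Leftrightarrow$(iv) was recalled in Section~\ref{sec:tools}. For every convex $g$, the Mordukhovich criterion says that (i) is equivalent to SOQC together with
\[
0\in Hd+A^TD^*(\partial g)(F(\bar x),\bar u)(Ad)\ \Longrightarrow\ d=0;
\]
see \cite[Theorem~5.1(i),(ii)]{MTW}. Hence (v)$\Rightarrow$(i), and (i) implies SOQC.

It remains to derive \eqref{second} from (ii) and (iii). Let $s$ be the single-valued localization of $\SK$, with Lipschitz constant $\kappa$. Its $x$-component is the gradient in $a$ of the convex function $-\overline m_\delta(\cdot,b)$. So the upper left block $C$ of any matrix in $\mathcal Js(0,0)$ is symmetric and positive semidefinite, with $|C|\le\kappa$. Take $d,\zeta$ as in \eqref{second} and put $q:=Hd+A^T\zeta$. The graph of $\SK$ is the preimage of $\{0\}\times\operatorname{gph}\partial g$ under the submersion
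\[
(a,b,x,u)\mapsto(\nabla_xL(x,u)-a,\ F(x)+b,\ u).
\]
Pulling back the normal vector $(d,\zeta,-Ad)$ as in \cite[Exercise~6.7]{RW}, we get $(-d,\zeta)\in D^*s(0,0)(-q,0)$. By \cite[Theorem~9.62]{RW}, $d=Cq$ for one of the blocks $C$. Thus $|d|^2\le\kappa\la Cq,q\ra=\kappa\la d,q\ra$, which is \eqref{second}.
\end{proof}

Theorem~5.1 of \cite{MTW} also lists SOQC combined with tilt stability of $\bar x$. This condition follows from (iii) and (v). It cannot be added to our list, because the converse fails even under (A1).

\begin{example}
{\rm Let $h(x):=-x^2/2$, $F(x):=(x,0)$, and $g(y):=(y_2+y_1)_+^2+(y_2-y_1)_+^2$. The function $g$ is convex and piecewise linear-quadratic, so it satisfies (A1). Its gradient is Lipschitzian, so SOQC holds. Since $\varphi(x)=x^2/2$, the origin is tilt-stable. Yet for $a=0$ and $b=(0,-\beta)$ with $\beta>0$, system \eqref{kkt} has three solutions, with $x=0$ and $x=\pm2\beta$. By Theorem~\ref{main}, the Aubin property fails.}
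\end{example}

Combining Theorem~\ref{main} with Propositions~\ref{classes} and \ref{generic} gives the following summary.

\begin{corollary}
Let $h$ and $F$ be of class $\mathcal C^2$, and let $\bar x$ be a local minimizer of \eqref{prob} with a multiplier $\bar u$. Assertions {\rm(i)--(v)} of Theorem~{\rm\ref{main}} are equivalent in each of the following cases:

{\bf(a)} $g$ is a separable sum of convex functions of these kinds: functions satisfying {\rm(A1)}, definable functions, functions of at most two variables, radial and trace functions, and indicator or support functions of closed convex sets in $\R^3$ or closed convex cones in $\R^4$.

{\bf(b)} $g$ belongs to a dense $G_\delta$ set of convex functions that does not depend on $h$, $F$, or $(\bar x,\bar u)$.

{\bf(c)} $g$ is arbitrary, and $\nabla^2_{xx}L(\bar x,\bar u)$ has at most two negative eigenvalues.
\end{corollary}

\section{Concluding Remarks and Open Questions}\label{sec:end}

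We have shown that the equivalence of the Aubin property, strong regularity, and full stability at local minimizers does not depend on parabolic regularity, cone reducibility, or definability. It rests on the rigidity of metrically regular gradient mappings expressed by Theorem~\ref{gap}.

The case of an arbitrary convex $g$ with an arbitrary Lagrangian is not resolved here. Our results do restrict any counterexample with $\mathcal C^2$ data. Its Lagrangian Hessian must have at least three negative eigenvalues. Its rough points, although Lebesgue null, must have Hausdorff dimension larger than $m-1$ in every neighborhood of $\bar z$. The proofs of Section~\ref{sec:kkt} would cover all convex $g$ and all $\mathcal C^{1,1}$ data if every gradient quotient on $\R^N$ were coherent. We do not know whether this is true for $N=3$.

\end{document}
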